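# Policy Iteration Can Fail to Reach the Optimum for Dividend Optimization in a Partially Observed Regime-Switching Diffusion Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what can be guaranteed for exact entropy-regularized policy iteration in the bounded-rate dividend problem with two hidden regimes. Gao, Lv and He state that the iterates converge to the value function. We show that this is false, and that the limiting error can be arbitrarily large.

Our main example has positive drifts, positive transition rates and a constant discount rate. Its payout cap lies just below the level at which the maximal running reward becomes zero. Started from the zero function, the iteration is well defined on an open set of states that none of its policies leaves before ruin. There it converges doubly exponentially fast to a classical solution of the Hamilton-Jacobi-Bellman (HJB) equation that is not the value function. At an explicit state, all the iterations together gain $O(\varepsilon^4)$, while the optimality gap has order $1/\varepsilon$.

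A second example has a positive value function, unequal discount rates and an absorbing bull regime. In it, every iterate earns an arbitrarily small fraction of the optimal value at suitable states.

**Keywords.** Optimal dividend problem, Policy iteration, Regime-switching, Partial information, Entropy regularization, Counterexample

**AMS classification.** 93E20, 93E11, 91G05

## 1. Introduction

The optimal dividend problem, which goes back to de Finetti [8], asks for the largest expected discounted payout before ruin. For a drifted Brownian motion with a bounded payout rate, a threshold policy is optimal [2]. Observable regime switching was treated in [20]. Szölgyenyi [21] studied hidden regimes and characterized the value function as a viscosity solution of a degenerate HJB equation. De Angelis [7] solved a related problem with an unknown constant drift and unbounded payouts.

Reinforcement learning (RL) methods for such problems use the entropy-regularized framework of [24]. They rest on policy iteration, which evaluates a policy and then replaces it by the Gibbs policy built from the gradient of its value. Convergence is known for the single-regime dividend problem [4]. It is also known for nondegenerate diffusions, both without entropy [14, 16] and with entropy [13, 17, 23]. Recent work covers controlled diffusion coefficients [18] and absorption [9], again under ellipticity.

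The negative results we know concern other settings:

- non-uniqueness for the average-cost HJB equation [1];
- cycling in a time-inconsistent problem [6];
- non-convergence caused by mismatched quadratures [11];
- ill-posedness of the iteration in deterministic control, which [22] addresses by adding viscosity.

Gao, Lv and He [10] brought exploratory policy iteration to the model with two hidden regimes. Their policy improvement theorem [10, Theorem 5.1] says that the values of the iterates increase. Their policy convergence theorem [10, Theorem 5.2] says that the limit is the value function, and its proof is omitted by analogy with [4]. In view of the super-exponential rates of [17], one might hope to strengthen this theorem by a rate.

We show that in this generality even the convergence statement fails.

- **Theorem 4.1** gives a counterexample within the model assumptions of [10], with a constant discount rate. The iterates close an arbitrarily small fraction of the initial optimality gap. The maximal running reward is negative here. This case is allowed in [10], appears in its Figure 1, and is studied for one regime in [12].
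- **Theorem 5.1** shows that the failure also occurs with a positive value function. It uses unequal discount rates and sets one transition rate to zero.
- **Corollary 5.1** makes both rates positive in the second example. It shows that no fixed number of iterations guarantees a fixed fraction of the optimal value.

The cause is specific to this model. One Brownian motion drives both the surplus and the belief, so a combination of the two has finite variation. Dividends move this combination, because they lower the surplus without carrying any news. A level curve of the combination can therefore be a one-way barrier for every policy that the algorithm produces, although a better policy crosses it. Gibbs exploration does not remove the barrier, since only the mean payout enters the exploratory dynamics.

The main difficulty is to keep the barrier in place for infinitely many steps. Each improvement differentiates the value in a direction without noise. We recover this derivative by extending the filter to complex beliefs, where the stability of the filter enlarges the domain of analyticity.

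Several ingredients are classical. The noiseless coordinate is standard in filtering problems and is used for dividends in [7]. Policy iteration was identified with Newton's method in [19]. The contraction rate $2\sqrt{q_{12}q_{21}}$ comes from the theory of filter stability [3, 5]. Our gradient estimate uses Bismut's idea of shifting the driving noise, and our weighted norms are of the kind used in Cauchy-Kovalevskaya theory.

Section 2 states the problem and defines a trap. Section 3 gives a criterion for a set to be a trap. Sections 4 and 5 construct the two examples. The proofs are collected in Appendix A.

## 2. Regime-switching exploratory dividend problem under partial information

### 2.1. Problem formulation

We use the model of [10]. The hidden regime $I$ is a Markov chain on $\{1,2\}$ with transition rates $q_{12}$ and $q_{21}$. The insurer observes $\int_0^t\mu_{I_s}ds+\sigma W_t$, where $W$ is a Brownian motion independent of $I$, $\sigma>0$ and $\mu_1>\mu_2>0$. Let $p_t$ be the conditional probability of regime 1. Given discount rates $\delta_1,\delta_2>0$, put

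$$
\Delta=\mu_1-\mu_2,\qquad \mu(p)=\mu_2+\Delta p,\qquad \delta(p)=\delta_2+(\delta_1-\delta_2)p .
$$

A policy is a density $\pi(\cdot\,|x,p)$ on $[0,\mathbf a]$. At temperature $\lambda>0$, its mean payout and running reward are

$$
b^\pi=\int_0^{\mathbf a}u\,\pi(u)\,du,\qquad H^\pi=\int_0^{\mathbf a}\big(u-\lambda\ln\pi(u)\big)\pi(u)\,du .
$$

With $\widehat W$ the innovation process, the state follows

$$
\begin{aligned}
dX_t&=\big(\mu(p_t)-b^\pi(X_t,p_t)\big)dt+\sigma\,d\widehat W_t,\\
dp_t&=\big(q_{21}(1-p_t)-q_{12}p_t\big)dt+\tfrac{\Delta}{\sigma}p_t(1-p_t)\,d\widehat W_t .
\end{aligned}\tag{2.1}
$$

Let $\tau$ be the first time $X$ reaches $0$. The objective and the value function are

$$
J(x,p;\pi)=\mathbb E_{x,p}\int_0^\tau e^{-\int_0^t\delta(p_s)ds}H^\pi(X_t,p_t)\,dt,\qquad V=\sup_\pi J(\cdot\,;\pi).
$$

The supremum is over policies for which (2.1) has a unique strong solution and the reward is integrable. Our lower bounds on $V$ use only constant policies.

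The drift of $X$ never exceeds $\mu_1$. A Brownian motion with drift $\mu_1$ and volatility $\sigma$, started at $x$, avoids $0$ forever with probability at most $2\mu_1x/\sigma^2$. Its hitting density is at most $x/(\sigma\sqrt{2\pi t^3})$. Hence every policy satisfies

$$
\mathbb P(\tau>t)\le Cx(1+t^{-1/2}),\tag{2.2}
$$

where $C$ depends only on $\mu_1$ and $\sigma$. The same bound holds conditionally on $I_0$.

### 2.2. Learning sequence and traps

Define

$$
f(w)=\lambda\ln\int_0^{\mathbf a}e^{u(1-w)/\lambda}du,\qquad \bar b=-f'(0).
$$

The function $f$ is convex on $\mathbb R$. It is holomorphic on $\{\operatorname{Re}w<1\}$, where the integral has no zeros. For a function $w$ of the state, let $G[w]$ be the Gibbs policy with density proportional to $e^{u(1-w)/\lambda}$. It maximizes $H^\pi-wb^\pi$, and

$$
b^{G[w]}=-f'(w),\qquad H^{G[w]}=f(w)-wf'(w).
$$

In particular, $f(0)$ is the maximal running reward.

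Write $\mathcal D$ for the derivative in $x$ at fixed $p$. Let $\mathcal L^b$ be the generator of (2.1) with mean payout $b$, minus $\delta(p)$. Thus $\mathcal L^b=\mathcal L^0-b\mathcal D$. The HJB equation is

$$
\mathcal L^0v+f(\mathcal Dv)=0,\tag{2.3}
$$

and the evaluation equation of $G[w]$ is

$$
\mathcal L^0v+f(w)+f'(w)(\mathcal Dv-w)=0.\tag{2.4}
$$

Both carry the boundary condition $v(0,\cdot)=0$. The learning sequence of [10] starts from a seed $v_{-1}=c_0$ and sets

$$
\pi_n=G[\mathcal Dv_{n-1}],\qquad v_n=J(\cdot\,;\pi_n),\qquad n\ge0.\tag{2.5}
$$

We do not assume that (2.5) is well defined on the whole state space. The next definition makes this unnecessary.

**Definition 2.1.** An open set $\mathcal O\subset(0,\infty)\times(0,1)$ is a *trap* for the seed $c_0$ if there are bounded functions $v_n\in C^2(\mathcal O)$, $n\ge0$, with the following property. For every $n$ and every initial state in $\mathcal O$, the state controlled by $G[\mathcal Dv_{n-1}]$ stays in $\mathcal O$ until ruin, and its objective equals $v_n$.

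By induction, any globally defined learning sequence agrees with these functions on $\mathcal O$. This remains true however the policies are changed outside $\mathcal O$.

## 3. A trapping criterion

### 3.1. The noiseless coordinate

Put

$$
\kappa=\frac{\sigma^2}{\Delta},\qquad m=\frac{\mu_1+\mu_2}2,\qquad z=\ln\frac p{1-p},\qquad y=\frac x\kappa-z .
$$

Let $z_t$ and $Y_t$ be the values of $z$ and $y$ along the state process. Itô's formula gives

$$
\begin{aligned}
dY_t&=\beta_{b^\pi}(z_t)\,dt,\\
\beta_b(z)&=\frac{m-b}\kappa+q_{12}(1+e^z)-q_{21}(1+e^{-z}).
\end{aligned}\tag{3.1}
$$

In the coordinates $(x,y)$ we have $\mathcal D=\partial_x+\kappa^{-1}\partial_y$ and

$$
\mathcal L^b=\tfrac{\sigma^2}2\partial_x^2+(\mu(p)-b)\partial_x+\beta_b(z)\partial_y-\delta(p).\tag{3.2}
$$

From now on, $\partial_x$ is taken at fixed $y$.

### 3.2. Policy iteration as Newton's method

Let $\mathbb B$ be a Banach algebra of bounded continuous real functions on an open set $\mathcal O$. We require $\|1\|=1$ and $\sup|g|\le\|g\|$. Set

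$$
M=\sum_{k\ge0}\frac{|f^{(k+2)}(0)|}{2^k\,k!}<\infty .
$$

Fix $\varphi\in\mathbb B$ with $\|\varphi\|\le\frac14$, and write

$$
\mathcal L=\mathcal L^{-f'(\varphi)},\qquad H_\varphi=f(\varphi)-\varphi f'(\varphi).
$$

The following criterion is proved in Appendix A.1.

**Proposition 3.1.** *Suppose that there are constants $K>0$ and $0<\ell\le\min\{\frac14,\frac1{4KM}\}$ such that the following hold.*

*(i) There is a linear map $R:\mathbb B\to C^2(\mathcal O)$ with $\mathcal LRg=-g$ and $\|\mathcal DRg\|\le K\|g\|$. Moreover, $|Rg|\le C_R\|g\|(x\wedge1)$ for some constant $C_R$.*

*(ii) If $g\in\mathbb B$, $\|g\|\le\ell$ and $\varphi+g\in C^1(\mathcal O)$, then the state controlled by $G[\varphi+g]$ cannot leave $\mathcal O$ before ruin.*

*(iii) $\|\mathcal DRH_\varphi-\varphi\|\le\ell/2$.*

*Then $\mathcal O$ is a trap for every seed $c_0\in C^2(\mathcal O)$ with $\|\mathcal Dc_0-\varphi\|\le\ell$. There is a solution $v_\infty\in C^2(\mathcal O)$ of (2.3), independent of this seed, such that*

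$$
\sup_{\mathcal O}\big(|v_n-v_\infty|+|\mathcal Dv_n-\mathcal Dv_\infty|\big)=O(3^{-2^n}).\tag{3.3}
$$

*The policy $G[\mathcal Dv_\infty]$ keeps the state in $\mathcal O$ until ruin and has objective $v_\infty$. For $0\le n\le\infty$, we have $v_n=R(H_\varphi+s_n)$ with $\|s_n\|\le2M\ell^2$.*

The bound on $\mathcal DR$ in (i) is the substantial condition. It says that policy evaluation regains the derivative that policy improvement loses.

## 4. Non-convergence with a constant discount rate

### 4.1. Choice of parameters

The maximal reward $f(0)$ vanishes at the cap $\mathbf a_c=\lambda\ln(1+1/\lambda)$. At this cap, $\bar b$ equals $b_c=(1+\lambda)\mathbf a_c-\lambda$. Fix $\lambda,\sigma>0$ and drifts such that

$$
0<\mu_2<b_c<m<\mu_1<\mathbf a_c.\tag{4.1}
$$

For $\lambda=1$ we have $\mathbf a_c\approx0.693$ and $b_c\approx0.386$, so one may take $(\mu_1,\mu_2)=(0.6,0.3)$.

For small $\varepsilon>0$, set

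$$
q_{12}=\varepsilon^6,\qquad q_{21}=\delta_1=\delta_2=\delta:=\varepsilon^{12},\qquad f(0)=-\varepsilon^5 .\tag{4.2}
$$

The last equation means that $\mathbf a=\lambda\ln(1+e^{-\varepsilon^5/\lambda}/\lambda)$. In this section and its proofs, $\varepsilon$ is sufficiently small, and $C$ denotes constants depending only on $\lambda,\sigma,\mu_1,\mu_2$.

Put $\eta=\bar b-\mu_2$. By (4.1), the numbers $\eta$, $m-\bar b$ and $\mathbf a-\mu_1$ are bounded below by $1/C$.

The trap will be

$$
\mathcal O=\Big\{(x,p):x>0,\ \frac p{1-p}<\varepsilon^{11}e^{x/\kappa}\Big\}=\{x>0,\ y>y_0\},
$$

where $y_0=11\ln(1/\varepsilon)$. We will compare values at the surplus level $x_\varepsilon=12\kappa\ln(1/\varepsilon)$. Note that $(x_\varepsilon,\frac12)\in\mathcal O$.

The reference gradient and its mean payout are

$$
\varphi(x)=-\frac{\varepsilon^5}\eta e^{-\delta x/\eta},\qquad b_\varphi(x)=-f'(\varphi(x)).
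$$

Extend $b_\varphi$ to $x<0$ by the constant $b_\varphi(0)$. Then $\bar b\le b_\varphi\le\bar b+C\varepsilon^5$, and the Lipschitz constant of $b_\varphi$ is at most $\delta$.

### 4.2. The filter at complex beliefs

For $y\in\mathbb C$, define

$$
d(y)=\min\big\{\operatorname{Re}y-y_0,\ \tfrac12-|\operatorname{Im}y|,\ \tfrac14\big\},\qquad S=\{d>0\}.
$$

The function $d$ is concave and $1$-Lipschitz. Let $\mathbb B$ consist of the continuous functions on $(0,\infty)\times S$ that are holomorphic in $y$, are real for real $y$, and have finite norm

$$
\|g\|=\sup|g|+\sup d(y)^{1/2}|\partial_yg| .
$$

This is a Banach algebra. Its elements are determined by their restrictions to $\mathcal O$.

Given a continuous path $\xi:[0,t]\to[0,\infty)$, consider (3.1) with a complex initial value:

$$
Y_s'=\beta_{b_\varphi(\xi_s)}(\xi_s/\kappa-Y_s),\qquad Y_0=y.\tag{4.3}
$$

The next lemma shows that this flow moves into $S$ and forgets perturbations. See Appendix A.2 for the proof.

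**Lemma 4.1.** *Assume (4.1)-(4.2), let $\gamma=\varepsilon^9/4$, and let $d(y)>-\frac14$.*

*(i) The solution of (4.3) exists on $[0,t]$ and is holomorphic in $y$. It satisfies $d(Y_s)\ge\min\{d(y)+\gamma s,\frac14\}$.*

*(ii) Let $\tilde\xi$ be a nonnegative continuous path with $|\tilde\xi-\xi|\le h$, and suppose $\tilde\xi=\xi$ on $[t/2,t]$. Let $\tilde Y$ solve (4.3) along $\tilde\xi$, starting from $y+h/\kappa$. Then $|\tilde Y_t-Y_t|\le3h\kappa^{-1}e^{-2\gamma t}$.*

The inward motion gives condition (i) of Proposition 3.1, as shown in Appendix A.3.

**Proposition 4.1.** *Assume (4.1)-(4.2). For $g\in\mathbb B$, let*

$$
Rg(x,y)=\mathbb E_{x,y}\int_0^\tau e^{-\delta t}g(X_t,Y_t)\,dt ,
$$

*where the state is controlled by $G[\varphi]$. Then $R$ satisfies condition (i) of Proposition 3.1 with $K=C\varepsilon^{-9}$. In addition, $|Rg|\le C(x+\varepsilon^{-6})\|g\|$ on $\mathcal O$.*

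The constant $K$ is large, so the reference gradient must be accurate to an order better than $\varepsilon^9$. The following lemma provides this accuracy and also computes the value at $x_\varepsilon$. Its proof is in Appendix A.4.

**Lemma 4.2.** *Assume (4.1)-(4.2). Let $\psi\in C^1((0,\infty))$ be a function of $x$ alone, with $|\psi|\le(1+1/\eta)\varepsilon^5$. Then $J_\psi=J(\cdot\,;G[\psi])$ is bounded and of class $C^2$. It satisfies*

$$
\|\mathcal DJ_\psi-\varphi\|\le C\varepsilon^{10},\qquad \Big|J_\psi(x_\varepsilon,p)+\frac{p\Delta}{\eta\varepsilon}\Big|\le C\varepsilon^4\quad(0<p<1).
$$

### 4.3. The limit of policy iteration

We now state the main result, whose proof is completed in Appendix A.5.

**Theorem 4.1 (Non-convergence theorem).** *Assume (4.1)-(4.2), with $\varepsilon$ sufficiently small. Let the seed be $c_0=0$ or, more generally, a bounded $C^2$ function of $x$ with $|c_0'|\le\varepsilon^5$.*

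*(i) The set $\mathcal O$ is a trap. On $\mathcal O$, the iterates converge as in (3.3) to a bounded classical solution $v_\infty$ of (2.3). This solution vanishes at $x=0$ and is the objective of $G[\mathcal Dv_\infty]$.*

*(ii) For every $0\le n\le\infty$,*

$$
\Big|v_n(x_\varepsilon,\tfrac12)+\frac\Delta{2\eta\varepsilon}\Big|\le C\varepsilon^4,
\qquad\text{whereas}\qquad
-C\ln\frac1\varepsilon\le V(x_\varepsilon,\tfrac12)\le0.
$$

*In particular, at $(x_\varepsilon,\frac12)$,*

$$
\inf_n\,(V-v_n)\ge\frac1{C\varepsilon},\qquad \sup_n\frac{v_n-v_0}{V-v_0}\le C\varepsilon^5 .
$$

These parameters and the zero seed satisfy the hypotheses of [10, Theorem 5.2], so that theorem is false as stated. Nor can the improvement theorem be strengthened to say that the iterates close some universal fraction of the initial gap.

**Remark 4.1.** The zero seed is a natural choice. For this seed, $v_0$ solves the equation obtained from (2.3) by replacing $f$ with its tangent at $0$. This is the linearization used in [10, Section 4.3] to derive the two-exponential formula.

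**Remark 4.2.** On-policy tests cannot detect the failure. The HJB residual of $v_\infty$ is zero along every exploratory trajectory of $G[\mathcal Dv_\infty]$ started in $\mathcal O$. The martingale conditions of [15] hold exactly along these trajectories. There is no conflict with the verification theorem, which needs (2.3) also at states that only other policies visit.

**Remark 4.3.** For a constant payout $b$, we have $\partial_x\beta_b=(q_{12}e^z+q_{21}e^{-z})/\kappa>0$. Every constant policy therefore satisfies Hörmander's condition at every interior point, through one bracket with the drift. This property cannot replace ellipticity in a convergence theorem for policy iteration.

## 5. Non-convergence with a positive value function

The running rewards in Section 4 are negative, so the better policy is one that hastens ruin. We now give an example in which the better policy saves. Fix $\lambda,\mathbf a,\sigma,\mu_1,\mu_2$ such that

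$$
\bar b>m,\qquad\text{and some constant policy }\pi^\flat\text{ has }b^{\pi^\flat}<\mu_2\text{ and }H^{\pi^\flat}>0.\tag{5.1}
$$

Then $f(0)>0$, and $V>0$ for $x>0$.

For instance, (5.1) holds for the values $\lambda=1$, $\mathbf a=3$, $\sigma=0.3$, $\mu_1=1.2$, $\mu_2=0.5$ used in [10]. Indeed, $\bar b>2$, and the uniform density on $[0,0.9]$ has mean $0.45$ and reward $0.45+\ln0.9>0$.

The next theorem is proved in Appendix A.6.

**Theorem 5.1.** *Assume (5.1). There are $r_0\in(0,1)$ and $\delta_1\ge1$ such that the following hold for*

$$
\mathcal O'=\Big\{(x,p):x>0,\ \frac{1-p}p\,e^{x/\kappa}<r_0\Big\}.
$$

*(i) Let $q_{12}=0$ and $q_{21},\delta_2\in(0,1]$. Then $\mathcal O'$ is a trap for the zero seed. On $\mathcal O'$, the iterates converge as in (3.3) to a classical solution of (2.3), and $v_n\le2f(0)/\delta_1$ for all $n$.*

*(ii) For every $x>0$ and $p\in(0,1)$, we have $V(x,p)\to\infty$ as $q_{21},\delta_2\downarrow0$, uniformly in $q_{12}\ge0$.*

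*Hence, for $q_{12}=0$, the ratio $\sup_nv_n/V$ tends to $0$ at every point of $\mathcal O'$ as $q_{21},\delta_2\downarrow0$.*

The value $q_{12}=0$ lies on the boundary of the parameter range of [10], but it still limits what can be proved inside that range. Call the learning sequence *regular up to step $n$* if $v_0,\dots,v_n$ are of class $C^2$ on $(0,\infty)\times(0,1)$ and each $\mathcal Dv_k$ is bounded. This regularity is asserted for all $n$ in [10, Lemma 5.1]. Appendix A.7 proves the following consequence.

**Corollary 5.1.** *Assume (5.1), and take $r_0$ and $\delta_1$ from Theorem 5.1. Fix $(x,p)\in\mathcal O'$ and $\alpha>0$. There are $q_{21},\delta_2>0$ with the following property. For every $n$ and all sufficiently small $q_{12}>0$, either the learning sequence from the zero seed is not regular up to step $n$, or*

$$
v_k(x,p)\le\alpha V(x,p)\qquad(0\le k\le n).
$$

Our results concern the exact iteration (2.5), and we make no claim about time-discretized actor-critic schemes. We also leave open whether (2.5) always converges to $V$ when $f(0)>0$ and both transition rates are positive. By Corollary 5.1, such convergence could not be uniform as $q_{12}\downarrow0$.

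## Appendix A. Proofs

We use the following verification argument repeatedly. Let $w\in C^1(\mathcal O)$ be bounded, and suppose that $G[w]$ keeps the state in $\mathcal O$ until ruin. If $v\in C^2(\mathcal O)$ solves (2.4) and $|v|\le C(x\wedge1)$, then $v=J(\cdot\,;G[w])$ on $\mathcal O$. This follows from Itô's formula up to the exit times of compact subsets of $\mathcal O$, together with bounded convergence.

### A.1. Proof of Proposition 3.1

Put $T=\mathcal DR$ and $g^\circ=TH_\varphi-\varphi$. Define

$$
N(g)=f(\varphi+g)-f(\varphi)-f'(\varphi)g,\qquad N'(g)=f'(\varphi+g)-f'(\varphi).
$$

The power series of $f''$ gives $\|f''(\varphi+g)\|\le M$ for $\|g\|\le\ell$. By Taylor's formula, for $g$ and $\tilde g$ in this ball,

$$
\begin{aligned}
\|N'(g)\|&\le M\|g\|,\\
\|N(\tilde g)-N(g)-N'(g)(\tilde g-g)\|&\le\tfrac M2\|\tilde g-g\|^2.
\end{aligned}\tag{A.1}
$$

For $w=\varphi+g$, equation (2.4) reads

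$$
\mathcal Lv+H_\varphi+N(g)+N'(g)(\mathcal Dv-\varphi-g)=0.\tag{A.2}
$$

Start from $g_{-1}=\mathcal Dc_0-\varphi$, and consider the linear equation for $g_n$ given by

$$
g_n=g^\circ+Ts_n,\qquad s_n=N(g_{n-1})+N'(g_{n-1})(g_n-g_{n-1}).
$$

Suppose $\|g_{n-1}\|\le\ell$. The operator $g\mapsto T[N'(g_{n-1})g]$ has norm at most $KM\ell\le\frac14$, so $g_n$ is uniquely determined. Using (A.1) with $\tilde g=0$, we obtain

$$
\|g_n\|\le\tfrac43\big(\tfrac\ell2+\tfrac{KM}2\ell^2\big)\le\ell,\qquad \|s_n\|\le2M\ell^2 .
$$

Set $v_n=R(H_\varphi+s_n)$. Then $\mathcal Dv_n=\varphi+g_n$, and $v_n$ solves (A.2) with $g=g_{n-1}$. Condition (ii) and the verification argument show that $v_n$ is the objective of $G[\mathcal Dv_{n-1}]$. Thus $\mathcal O$ is a trap.

The map $g\mapsto g^\circ+TN(g)$ is a contraction of the ball $\{\|g\|\le\ell\}$ into itself. Let $g_\infty$ be its fixed point, and set $s_\infty=N(g_\infty)$ and $v_\infty=R(H_\varphi+s_\infty)$. Then $v_\infty$ solves (2.3), and verification shows that it is the objective of its own Gibbs policy. By (A.1),

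$$
\|s_n-s_\infty\|\le M\ell\|g_n-g_\infty\|+\tfrac M2\|g_{n-1}-g_\infty\|^2 .\tag{A.3}
$$

Since $g_n-g_\infty=T(s_n-s_\infty)$, it follows that

$$
\|g_n-g_\infty\|\le\frac{\|g_{n-1}-g_\infty\|^2}{6\ell}.
$$

As $\|g_{-1}-g_\infty\|\le2\ell$, we get $\|g_n-g_\infty\|\le6\ell\cdot3^{-2^{n+1}}$. Together with (A.3) and the bound on $R$, this proves (3.3). ∎

### A.2. Proof of Lemma 4.1

(i) Consider the region $\{d>-\frac14\}$, where $|\operatorname{Im}y|<\frac34$. Let $x\ge0$, $z=x/\kappa-y$ and $\beta=\beta_{b_\varphi(x)}(z)$. Then

$$
\operatorname{Im}\beta=-\big(q_{12}e^{\operatorname{Re}z}+q_{21}e^{-\operatorname{Re}z}\big)\sin(\operatorname{Im}y).
$$

The bracket is at least $2\sqrt{q_{12}q_{21}}=2\varepsilon^9$. Hence $|\operatorname{Im}Y|$ decreases at rate at least $\gamma$ whenever $|\operatorname{Im}Y|\ge\frac14$.

If $\operatorname{Re}y\le y_0+\frac14$, then

$$
\operatorname{Re}\beta\ge\frac{m-b_\varphi(x)}\kappa-\varepsilon^{12}\big(1+e^{1/4}\varepsilon^{-11}\big)\ge\frac1C\ge\gamma.\tag{A.4}
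$$

So each of $\operatorname{Re}Y-y_0$ and $\frac12-|\operatorname{Im}Y|$ increases at rate at least $\gamma$ while it is at most $\frac14$. This gives the bound on $d(Y_s)$.

In this region $\operatorname{Re}\beta$ is bounded above for bounded $x$, so the solution does not explode. It is holomorphic in $y$ because the vector field is.

(ii) Let $B(z)=\partial_z\beta_b(z)=q_{12}e^z+q_{21}e^{-z}$. Since $\cos\frac34>\frac12$,

$$
\operatorname{Re}B\ge\max\{\tfrac12|B|,\,4\gamma\}\qquad\text{for }|\operatorname{Im}z|<\tfrac34 .
$$

The same inequality holds for the average $\bar B_s$ of $B$ over the segment from $\xi_s/\kappa-Y_s$ to $\tilde\xi_s/\kappa-\tilde Y_s$. The difference $U=\tilde Y-Y$ satisfies

$$
U'=-\bar BU+\kappa^{-1}\big[\bar B(\tilde\xi-\xi)-b_\varphi(\tilde\xi)+b_\varphi(\xi)\big].
$$

The square bracket has modulus at most $(|\bar B|+\delta)h\le3h\operatorname{Re}\bar B$. Since $|U_0|=h/\kappa$, we have $|U|\le3h/\kappa$ throughout. On $[t/2,t]$ the bracket vanishes, and $|U|$ decays exponentially at rate at least $4\gamma$. ∎

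### A.3. Proof of Proposition 4.1

Let $\mathbb P_i$ be the law given $I_0=i$. Under $G[\varphi]$ the surplus solves

$$
dX_t=\big(\mu_{I_t}-b_\varphi(X_t)\big)dt+\sigma\,dW_t ,
$$

and we continue this solution after ruin.

*Step 1: survival estimates.* Put $Z_t=\int_0^t(\mu_{I_s}-\bar b)ds+\sigma W_t$, and let $\theta_x$ be the first zero of $x+Z$. Since $b_\varphi\ge\bar b$, the increments of $X$ are at most those of $Z$. In particular, $\tau\le\theta_x$.

The process $x+Z_t+\Delta\varepsilon^{-6}\mathbf 1_{\{I_t=1\}}$ is nonnegative up to $\theta_x$. Its drift is $-\eta$ in regime 1 and $-\eta+\Delta\varepsilon^6\le-\eta/2$ in regime 2. Optional stopping gives

$$
\mathbb E_i\theta_x\le C(x+\varepsilon^{-6}).\tag{A.5}
$$

Let $0<h\le1$. The argument for (2.2) applies to $h+Z$, and gives $\mathbb P_i(\theta_h>1)\le Ch$ and $\mathbb E_i(\theta_h\wedge1)\le Ch$. Consequently,

$$
\mathbb E_i[h+Z_1;\theta_h>1]=\mathbb E_i[h+Z_{\theta_h\wedge1}]\le Ch .
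$$

The Markov property at time $1$ and (A.5) now give $\mathbb E_i\theta_h\le C\varepsilon^{-6}h$.

For $t\ge1$, the probability $\mathbb P_i(\theta_h>t)$ is therefore bounded by both $Ch$ and $C\varepsilon^{-6}h/t$. Take the geometric mean of these bounds, and use (2.2) for $t\le1$. This yields

$$
\mathbb P_i(\theta_h>t)\le C\varepsilon^{-3}h\,t^{-1/2}\qquad(t>0).\tag{A.6}
$$

*Step 2: extension to complex beliefs.* Put $d_t(y)=d(y)+\min\{\gamma t,\frac14\}$. If $d_t(y)>0$, then Lemma 4.1(i) gives $d(Y_t)\ge d_t(y)/2$.

For such $y$, define $\Phi(\xi,y)=g(\xi_t,Y_t)$ if the path $\xi$ is positive on $[0,t]$, and $\Phi(\xi,y)=0$ otherwise. Set

$$
P_tg(x,y)=p\,\mathbb E_1\Phi(X,y)+(1-p)\,\mathbb E_2\Phi(X,y),
$$

where $X_0=x$, $z=x/\kappa-y$ and $p=e^z/(1+e^z)$. Because $\operatorname{Re}e^z>0$,

$$
|p|\le\min\{1,|e^z|\},\qquad|1-p|\le1.\tag{A.7}
$$

Hence $P_tg(x,\cdot)$ is holomorphic and bounded by $2\|g\|$ on $\{d_t>0\}$, a set larger than $S$.

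For real $y$, equation (3.1) shows that $P_t$ is the semigroup of the state killed at ruin. Therefore

$$
u=\int_0^\infty e^{-\delta t}P_tg\,dt
$$

is a bounded extension of $Rg$ that is holomorphic in $y\in S$. The two stated pointwise bounds on $Rg$ follow from (2.2) and (A.5).

*Step 3: difference quotients.* Fix $t>0$, $x>0$ and $h\in(0,1]$. On $\{d_t>0\}$, let

$$
F(y)=h^{-1}\big[P_tg(x+h,y+h/\kappa)-P_tg(x,y)\big].
$$

Both terms have the same weight $p$. Let $X$ start at $x$, and put

$$
\tilde X_s=X_s+h(1-2s/t)_+ .
$$

Then $\tilde X$ starts at $x+h$. It solves the surplus equation with an additional drift of modulus at most $h(2/t+\delta)$. There are three contributions to $hF(y)$.

(a) Girsanov's theorem and Pinsker's inequality bound the total variation distance between the law of $\tilde X$ on $[0,t]$ and that of the surplus started at $x+h$. The bound is $Ch(t^{-1/2}+\delta t^{1/2})$.

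(b) Suppose that $X$ and $\tilde X$ both stay positive. They have the same endpoint. By concavity, $d\ge d_t(y)/2$ on the segment from $Y_t$ to $\tilde Y_t$. Lemma 4.1(ii) then gives

$$
|\Phi(\tilde X,y+h/\kappa)-\Phi(X,y)|\le Ch\|g\|\,e^{-2\gamma t}d_t(y)^{-1/2}.
$$

(c) Suppose that only $\tilde X$ stays positive. Then $\tau<t/2$ and $X>-h$ on $[\tau,t]$. By the strong Markov property of $(Z,I)$ at $\tau$ and (A.6), this event has probability at most $C\varepsilon^{-3}ht^{-1/2}$.

Since $\tilde X\ge X$, there is no other contribution. Using $\delta t\,e^{-\delta t}\le e^{-\delta t/2}$, we obtain $e^{-\delta t}|F(y)|\le C\|g\|L_t(y)$, where

$$
L_t(y)=\varepsilon^{-3}t^{-1/2}e^{-\delta t/2}+e^{-2\gamma t}d_t(y)^{-1/2}.
$$

On the disc with centre $y$ and radius $d_t(y)/2$, we have $d_t\ge d_t(y)/2$. Cauchy's estimate therefore gives

$$
e^{-\delta t}|F'(y)|\le C\|g\|\,L_t(y)/d_t(y).
$$

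Now let $y\in S$, and write $d=d(y)\in(0,\frac14]$. We have $1/d_t(y)\le(d+\gamma t)^{-1}+4$, and

$$
\int_0^\infty\frac{t^{-1/2}\,dt}{d+\gamma t}=\frac\pi{\sqrt{\gamma d}},\qquad
\int_0^\infty\frac{dt}{(d+\gamma t)^{3/2}}=\frac2{\gamma\sqrt d}.
$$

It follows that

$$
\begin{aligned}
\int_0^\infty L_t\,dt+d^{1/2}\int_0^\infty\frac{L_t}{d_t}\,dt
&\le C\big(\varepsilon^{-3}\delta^{-1/2}+\varepsilon^{-3}\gamma^{-1/2}+\gamma^{-1}\big)\\
&\le C\varepsilon^{-9}.
\end{aligned}
$$

So the quotients $Q_h=h^{-1}[u(x+h,y+h/\kappa)-u(x,y)]$ satisfy, uniformly in $h$,

$$
\sup|Q_h|+\sup d(y)^{1/2}|\partial_yQ_h|\le C\varepsilon^{-9}\|g\|.\tag{A.8}
$$

*Step 4: regularity.* By (A.8) and Cauchy's estimate, $u$ is locally Lipschitz and its $y$-derivatives are jointly continuous. By the Markov property,

$$
e^{-\delta t}u(X_t,Y_t)+\int_0^te^{-\delta s}g(X_s,Y_s)\,ds
$$

is a martingale up to the exit time from any small box in $\mathcal O$.

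Fix $(x,y)\in\mathcal O$, and let $\Gamma\in C^2$ touch $u(\cdot,y)$ from above at $x$. Inside a small box,

$$
u(X_t,Y_t)\le\Gamma(X_t)+\big[u(X_t,Y_t)-u(X_t,y)\big].
$$

By (3.1), the stopped bracket divided by $t$ converges boundedly to $\beta_{b_\varphi}\partial_yu(x,y)$ as $t\downarrow0$. Applying Itô's formula to $\Gamma$, we find

$$
\tfrac{\sigma^2}2\Gamma''+(\mu(p)-b_\varphi)\Gamma'+\big(\beta_{b_\varphi}\partial_yu-\delta u+g\big)\ge0\quad\text{at }(x,y).
$$

The reverse inequality holds for functions touching from below.

Thus $u(\cdot,y)$ is a viscosity solution of a nondegenerate linear ODE, with the last parenthesis as a continuous source term. By comparison, it equals the classical solution with the same endpoint values on each compact interval. The data of this ODE depend continuously on $y$. Hence $\partial_xu$ and $\partial_x^2u$ are continuous on $\mathcal O$, and $\mathcal Lu=-g$.

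In particular, $Q_h\to\mathcal Du$ for real $y$. By (A.8) and Vitali's theorem, the convergence is locally uniform on $S$ for each $x$. The limit is holomorphic in $y$ and satisfies (A.8).

A second use of Vitali's theorem, along sequences $x_j\to x$, shows that the limit is jointly continuous. Therefore $\mathcal Du\in\mathbb B$ and $\|\mathcal Du\|\le C\varepsilon^{-9}\|g\|$. Finally, Cauchy's formula shows that $\partial_y\partial_xu$ is continuous, so $u\in C^2(\mathcal O)$. ∎

### A.4. Proof of Lemma 4.2

The mean payout and reward of $G[\psi]$ satisfy

$$
b=\bar b+O(\varepsilon^5),\qquad H=-\varepsilon^5+O(\varepsilon^{10}).
$$

Neither they nor the discount rate depend on $p$. Conditioning on $I_0$ gives $J_\psi=p\,u_1(x)+(1-p)u_2(x)$, where $u_i$ is the objective given $I_0=i$.

Put $\mathcal A_iu=\frac{\sigma^2}2u''+(\mu_i-b)u'$. By the Feynman-Kac formula, the $u_i$ are bounded, vanish at $0$, and solve

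$$
\mathcal A_iu_i-\delta u_i+q_{ij}(u_j-u_i)+H=0\qquad(j\ne i).
$$

Write $\omega=u_1-u_2$ and $k=\delta+q_{12}+q_{21}=\varepsilon^6+2\varepsilon^{12}$. Then

$$
\mathcal A_2u_2-\delta u_2+q_{21}\omega+H=0,\qquad \mathcal A_1\omega-k\omega+\Delta u_2'=0.\tag{A.9}
$$

We use two facts about a bounded function $u$.

(a) If $u(0)=0$ and $|\mathcal A_iu-\rho u|\le F$ for constants $\rho,F>0$, then $|u|\le F/\rho$. This is the maximum principle.

(b) If $|\mathcal A_2u|\le F$, then $|u'|\le2F/\eta$. Indeed, $\mu_2-b\le-\eta/2$. If $|u'|$ exceeded $2F/\eta$ at some point, it would increase from there on, and $u$ would be unbounded.

*The bear component.* We have $|u_i|\le C\varepsilon^5/\delta$ and $q_{21}=\delta$. So (A.9) and (b) give $|u_2'|\le C\varepsilon^5$. Fact (a) then gives $|\omega|\le C/\varepsilon$.

Let $\Psi(x)=\int_0^x\varphi$, so that $\eta\varphi+\delta\Psi=-\varepsilon^5$. The remainder $\chi_2=u_2-\Psi$ satisfies

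$$
\mathcal A_2\chi_2-\delta\chi_2=-q_{21}\omega-(H+\varepsilon^5)+(b-\bar b)\varphi-\tfrac{\sigma^2}2\varphi'=O(\varepsilon^{10}).
$$

Applying (a) and then (b), we get $|\chi_2'|\le C\varepsilon^{10}$.

*The difference between the regimes.* Let $\chi_1=\omega-\Delta\varphi/k$. Then $|\chi_1|\le C/\varepsilon$, and

$$
\mathcal A_1\chi_1-k\chi_1=-\Delta\chi_2'-\tfrac\Delta k\mathcal A_1\varphi=O(\varepsilon^{10}).
$$

Since $\mathcal A_1e^{-x/\kappa}=\kappa^{-1}(b-m)e^{-x/\kappa}<0$, the maximum principle gives

$$
|\chi_1|\le C\big(\varepsilon^{-1}e^{-x/\kappa}+\varepsilon^4\big).
$$

Hence $|\mathcal A_1\chi_1|\le C(\varepsilon^5e^{-x/\kappa}+\varepsilon^{10})$. We regard this as a first-order equation for $\chi_1'$. The mean value theorem and Gronwall's inequality on $[0,1]$ give $|\chi_1'(0)|\le C/\varepsilon$. The damping rate of the equation is

$$
\frac{2(\mu_1-b)}{\sigma^2}=\frac1\kappa+\frac{2(m-b)}{\sigma^2}\ge\frac1\kappa+\frac1C .
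$$

Variation of constants therefore yields

$$
|\chi_1'|\le C\big(\varepsilon^{-1}e^{-x/\kappa}+\varepsilon^{10}\big).
$$

*Conclusion.* We have

$$
\begin{aligned}
J_\psi&=\Psi+\chi_2+p\,(\Delta\varphi/k+\chi_1),\\
\mathcal DJ_\psi-\varphi&=\chi_2'+p\,(\Delta\varphi'/k+\chi_1').
\end{aligned}
$$

For $y\in S$, (A.7) gives

$$
|\partial_yp|=|p(1-p)|\le|p|\le\min\{1,\varepsilon^{11}e^{x/\kappa}\}.
$$

Since also $\varphi'/k=O(\varepsilon^{11})$, the norm bound follows.

At $x=x_\varepsilon$, each of $\Psi$, $\chi_2$ and $\chi_1$ is $O(\varepsilon^4)$. Moreover, $\Delta\varphi/k=-\Delta(\eta\varepsilon)^{-1}(1+O(\varepsilon^6))$ there. This proves the second bound. ∎

### A.5. Proof of Theorem 4.1

Take $\ell=C_1\varepsilon^{10}$, where $C_1$ is twice the constant in Lemma 4.2. We check the hypotheses of Proposition 3.1.

Condition (i) is Proposition 4.1. Moreover, $KM\ell\le C\varepsilon\le\frac14$.

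For condition (ii), consider any policy whose mean payout is $\bar b+O(\varepsilon^5)$. The computation in (A.4) shows that $Y$ increases whenever $y_0<Y\le y_0+\frac14$. So the state stays in $\mathcal O$ until ruin. This covers $G[\varphi+g]$ for $\|g\|\le\ell$, and it also covers $\pi_0=G[c_0']$.

Condition (iii) is Lemma 4.2 with $\psi=\varphi$, because $RH_\varphi=J_\varphi$ on $\mathcal O$.

Lemma 4.2 with $\psi=c_0'$ gives $\|\mathcal Dv_0-\varphi\|\le\ell$. We may therefore apply Proposition 3.1 with $v_0$ as the seed, which proves part (i).

For $1\le n\le\infty$, Propositions 3.1 and 4.1 give

$$
|v_n-J_\varphi|\le C\varepsilon^{20}(x+\varepsilon^{-6})\quad\text{on }\mathcal O.
$$

Together with Lemma 4.2, this proves the estimate of $v_n(x_\varepsilon,\frac12)$ for all $0\le n\le\infty$.

Finally, $V\le0$ because $f(0)<0$. For the lower bound, use the uniform density on $[\mu_1,\mathbf a]$. Its reward is

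$$
\tfrac12(\mu_1+\mathbf a)+\lambda\ln(\mathbf a-\mu_1)\ge-C .
$$

Under this policy the surplus has drift at most $-\frac12(\mathbf a-\mu_1)$, so $\mathbb E\tau\le2x/(\mathbf a-\mu_1)$. Thus $V(x,p)\ge-Cx$, which completes part (ii). ∎

### A.6. Proof of Theorem 5.1

(i) Here $C$ depends only on $\lambda,\mathbf a,\sigma,\mu_1,\mu_2$. We assume $\delta_1\ge1$ and take $\varphi=0$. Put $r=e^y$, so that $\mathcal O'=\{x>0,\ r<r_0\}$.

For $0<\rho\le\frac12$, let $\mathbb B_\rho$ be the Banach algebra of series

$$
g=\sum_{k\ge0}g_k(x)r^k,\qquad\|g\|_\rho=\sum_{k\ge0}\rho^k\|g_k\|_\infty<\infty,
$$

with bounded continuous real coefficients. Since $1-p=re^{-x/\kappa}/(1+re^{-x/\kappa})$, we have $\|1-p\|_\rho\le2\rho$.

Put $\nu=(\bar b-m)/\kappa+q_{21}$. For $q_{12}=0$, formula (3.2) gives $\mathcal L^{\bar b}=\mathcal L_*+\mathcal E$, where

$$
\begin{aligned}
\mathcal L_*&=\tfrac{\sigma^2}2\partial_x^2+(\mu_1-\bar b)\partial_x-\nu\,r\partial_r-\delta_1,\\
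\mathcal E&=-\Delta(1-p)\partial_x-q_{21}re^{-x/\kappa}\,r\partial_r+(\delta_1-\delta_2)(1-p).
\end{aligned}
$$

Define $R_*g=\sum_ku_kr^k$, where $u_k$ is the bounded solution of

$$
\tfrac{\sigma^2}2u_k''+(\mu_1-\bar b)u_k'-(\delta_1+k\nu)u_k=-g_k,\qquad u_k(0)=0.
$$

The maximum principle gives $\|u_k\|_\infty\le\|g_k\|_\infty/(\delta_1+k\nu)$. The equation and Landau's inequality $\|u'\|_\infty^2\le4\|u\|_\infty\|u''\|_\infty$ then give

$$
\|u_k'\|_\infty\le C\delta_1^{-1/2}\|g_k\|_\infty,\qquad\|u_k''\|_\infty\le C\|g_k\|_\infty .
$$

Summing over $k$, we obtain

$$
\delta_1\|R_*g\|_\rho+\delta_1^{1/2}\|\partial_xR_*g\|_\rho+\|\partial_x^2R_*g\|_\rho+\|r\partial_rR_*g\|_\rho\le C\|g\|_\rho .\tag{A.10}
$$

In particular, $\mathcal ER_*$ has norm at most $C\rho$ on $\mathbb B_\rho$. Fix $r_0\le\frac14$ such that this norm is at most $\frac12$ for $\rho\le2r_0$.

The operator $R=R_*(1-\mathcal ER_*)^{-1}$ satisfies $\mathcal L^{\bar b}Rg=-g$, and it also satisfies (A.10) for $\rho\le2r_0$. Hence condition (i) of Proposition 3.1 holds on $\mathbb B_{r_0}$, with $K\le C$.

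Fix $\ell\le\min\{\frac14,\frac1{4KM}\}$ with $M\ell\le\frac12(\bar b-m)$. For $\|g\|_{r_0}\le\ell$, the policy $G[g]$ has

$$
\beta_b\le-\frac{\bar b-m}{2\kappa}<0\quad\text{on }\mathcal O'.\tag{A.11}
$$

This gives condition (ii).

Since $kr_0^k\le(2r_0)^k$, we have $\|r\partial_rR1\|_{r_0}\le\|R1\|_{2r_0}\le C/\delta_1$. Therefore

$$
\|\mathcal DRH_\varphi\|_{r_0}=f(0)\|\mathcal DR1\|_{r_0}\le C\delta_1^{-1/2}.
$$

Choosing $\delta_1$ large gives condition (iii). Proposition 3.1 now applies to the zero seed.

On $\mathcal O'$ we have $p>\frac12$, and so $\delta(p)\ge\delta_1/2$. The running reward is at most $f(0)$. Hence $v_n\le2f(0)/\delta_1$.

(ii) Use the policy $\pi^\flat$. The event that $I$ stays in regime 2 on $[0,t]$ has probability $(1-p)e^{-q_{21}t}$ and is independent of $W$. On this event, (3.1) gives $e^{z_s}\le O_s$ for $s\le t$, whatever the value of $q_{12}\ge0$. Here

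$$
O_s=\Lambda_s\Big(\frac p{1-p}+q_{21}\int_0^s\Lambda_u^{-1}du\Big),\qquad
\Lambda_s=\exp\Big(q_{21}s+\frac{\sigma W_s-\Delta s/2}\kappa\Big).
$$

Let $A$ be the event that $x+(\mu_2-b^{\pi^\flat})s+\sigma W_s>0$ for all $s$. It has positive probability by (5.1). Since $\delta(p_s)\le\delta_2+\delta_1e^{z_s}$,

$$
V(x,p)\ge H^{\pi^\flat}(1-p)\int_0^\infty e^{-(q_{21}+\delta_2)t}\,\mathbb E\Big[\mathbf 1_A\,e^{-\delta_1\int_0^tO_sds}\Big]dt .
$$

The right side does not involve $q_{12}$. As $q_{21},\delta_2\downarrow0$, the lower limit of the integrand is, for every $t$, at least

$$
\mathbb E\Big[\mathbf 1_A\exp\Big(-\frac{\delta_1p}{1-p}\int_0^\infty e^{(\sigma W_s-\Delta s/2)/\kappa}ds\Big)\Big].
$$

This constant is positive, because the inner integral is almost surely finite. Fatou's lemma proves (ii). ∎

### A.7. Proof of Corollary 5.1

By Theorem 5.1(ii), we can fix $q_{21},\delta_2\in(0,1]$ such that $\alpha V(x,p)\ge3f(0)/\delta_1$ for all $q_{12}\ge0$. Let $v_k$ be the iterates on $\mathcal O'$ for $q_{12}=0$.

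Take any sequence $q_{12}^{(j)}\downarrow0$ along which the learning sequence is regular up to step $n$, and denote its iterates by $v_k^j$. Since $v_k\le2f(0)/\delta_1$, it suffices to show that $v_k^j\to v_k$ on $\mathcal O'$ for each $k\le n$.

By regularity and the Markov property, $v_k^j$ solves (2.4) with $w=\mathcal Dv^j_{k-1}$. It is bounded, and it vanishes at $x=0$ by (2.2). Convexity of $f$ gives $\mathcal L^0v_k^j+f(\mathcal Dv_k^j)\ge0$. Itô's formula then gives $v^j_{k+1}\ge v^j_k$ for $k<n$.

We also have $v_0^j\ge0$, and all rewards are at most $f(0)$. Hence (2.2) implies

$$
0\le v_k^j\le C(x\wedge1)\qquad(0\le k\le n),\tag{A.12}
$$

with $C$ independent of $j$.

We show by induction on $k$ that $v_k^j\to v_k$ in $C^\infty_{\rm loc}(\mathcal O')$. This is trivial for the seed, $k=-1$.

Suppose it holds for $k-1$. Then the coefficients of the equation for $v_k^j$, written in the coordinates $(x,y)$, converge in $C^\infty_{\rm loc}(\mathcal O')$. By (A.11), the coefficient of $\partial_y$ is negative and bounded away from zero on each compact set, once $j$ is large. The equation is therefore uniformly parabolic there, with $y$ as the time variable.

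The interior Schauder estimates and (A.12) show that every subsequence of $(v_k^j)$ has a further subsequence converging in $C^\infty_{\rm loc}(\mathcal O')$. Each limit satisfies (A.12) and solves the evaluation equation of $G[\mathcal Dv_{k-1}]$ with $q_{12}=0$. By the verification argument, the limit is $v_k$. ∎
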